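# SONIC without K: the LASSO penalty counts the communities and removes spurious local optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SONIC model of Chen, Härdle and Klochkov describes a network time series in which communities follow a few influencers. Its estimator takes the number $K$ of communities as input and is known to have one good local optimum. We ask what happens when $K$ is left out. The LASSO penalty, introduced to select influencers, is concave in the cluster sizes, and it turns out to select the communities too. Consider a Gaussian network with $N$ nodes, $T$ observations, bounded sparsity and communities of size about $n$, and put $L=\log(NT)$. Above the usual LASSO noise level, the true partition becomes the global minimizer at a penalty $\lambda$ of order $n/T$. For $(n^2L/T^2)^{1/3}\lesssim\lambda\lesssim n^{-1/2}$ it is the only local optimum, and greedy search reaches it from every start in polynomially many steps. An example shows that both ends of this window are sharp. The worst-case sample size needed to remove all spurious local optima therefore has order $n^{7/4}\sqrt L$.

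*JEL codes:* C32, C38, C55

## 1 Introduction

The activity of $N$ users of a social network is often modeled by a vector autoregression
$$Y_t=\Theta^*Y_{t-1}+W_t,\qquad t=1,\dots,T.\tag{1.1}$$
Short samples force one to restrict the $N^2$ coefficients. In the SONIC model of Chen, Härdle and Klochkov (2021), the rows of $\Theta^*$ are sparse and coincide within communities. For a partition $\mathcal C$ of the nodes, let $Z_{\mathcal C}$ have as columns the cluster indicators, scaled to unit length. Those authors minimize
$$F_\lambda(\mathcal C)=\min_V\Big\{\frac1{2T}\sum_{t=1}^T\|Y_t-Z_{\mathcal C}V^\top Y_{t-1}\|^2+\lambda\sum_{j,k}|V_{jk}|\Big\}\tag{1.2}$$
by moving one node at a time. When $K$ is known and $\lambda\lesssim K^{-2}$, their main theorem provides a local optimum near the truth. Two difficulties remain.

- The number $K$ is chosen by a stability heuristic that has no guarantee.
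- There may be other local optima, so the theorem need not describe the computed solution.

Both difficulties are familiar. In grouped panel and network models, superfluous groups split the true ones, and an information criterion is added to choose their number (Liu et al., 2020; Zhu, Xu and Fan, 2022). The $k$-means criterion has spurious local minima even for well-separated clusters (Qian, Zhang and Chen, 2022). For single-point moves, known as Hartigan's method, the closest positive result we know is due to Lederman et al. (2026). They exclude incorrect fixed points for two Gaussian clusters in high dimension, with $K=2$ given.

Our main contribution is to show that both difficulties can be removed by minimizing (1.2) over *all* partitions. Because $Z_{\mathcal C}$ is normalized, a cluster of $m$ nodes with common row $\theta$ pays the penalty $\lambda\sqrt m\,\|\theta\|_1$. Splitting a community is therefore costly. We find the penalty level at which this effect identifies the global minimizer, and the higher level at which it also removes every other local optimum. The number of communities is unrestricted.

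Related ideas appear elsewhere. Entropy-constrained quantization uses a concave size penalty on purpose (Chou, Lookabaugh and Gray, 1989), and suitable priors empty the extra components of a mixture (Rousseau and Mengersen, 2011). Opening a cluster for a badly fitted point is the device of Kulis and Jordan (2012). Telgarsky and Vattani (2010) showed that Hartigan's local optima leave gaps between clusters. In our setting the gaps come from the penalty, and they compete with the freedom of the LASSO to choose false influencers.

Section 2 states and discusses the results, and Section 3 concludes. The proofs are in Section 4 and the appendix.

## 2 The SONIC criterion over all partitions

### 2.1 Notation

Let $X\in\mathbb R^{T\times N}$ have rows $Y_0^\top,\dots,Y_{T-1}^\top$ and columns $x_j$. Put $\Sigma=\operatorname{Var}(Y_t)$, $\hat\Sigma=X^\top X/T$ and $|u|_T=\|Xu\|/\sqrt T$. The row of $\Theta^*$ for node $i$ is $\theta_i^*$, and
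$$w_i=(W_{i1},\dots,W_{iT})^\top,\qquad \xi_i=X^\top w_i/T .$$
A node is an *influencer* if its column of $\Theta^*$ is nonzero. With $n$ the size of the largest community, set
$$L=\log(NT),\qquad \varepsilon=\sqrt{L/T},\qquad \rho=n/T.$$
"With high probability" means with probability tending to one as $N\to\infty$. The penalty $\lambda$ is deterministic.

### 2.2 The greedy procedure

For a node $i$ and a set of nodes $H$, define
$$\ell_i(\theta)=\tfrac12|\theta-\theta_i^*|_T^2-\xi_i^\top(\theta-\theta_i^*),\qquad G_H(\theta)=\sum_{i\in H}\ell_i(\theta)+\lambda\sqrt{|H|}\,\|\theta\|_1,$$
and $f(H)=\min_\theta G_H(\theta)$. Writing the column of $V$ for cluster $H$ as $\sqrt{|H|}\,\theta$ gives
$$F_\lambda(\mathcal C)=\sum_{H\in\mathcal C}f(H)+\frac1{2T}\sum_i\|w_i\|^2 .$$

A *move* transfers one node to another cluster or to a new cluster of its own. Empty clusters are discarded. A partition is *locally optimal* if no move lowers $F_\lambda$. The *greedy procedure* makes the best move until it reaches such a partition. This is the basic procedure of Chen, Härdle and Klochkov, run with $N$ available labels. We do not analyze their accelerated variant, which freezes $V$ during a move.

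### 2.3 Global and local consistency

#### Conditions

**Assumption 1.** The process (1.1) is stationary, the $W_t$ are independent $\mathcal N(0,I_N)$, and $\|\Theta^*\|_{\rm op}\le\gamma<1$.

**Assumption 2.** The rows of $\Theta^*$ coincide within the communities of a partition $\mathcal C^*=\{Q_1^*,\dots,Q_{K^*}^*\}$. Moreover:

1. all community sizes lie in $[\alpha n,n]$;
2. $\|\theta_i^*\|^2\ge a_0/n$ for all $i$, and $\|\theta_i^*-\theta_j^*\|^2\ge a_0/n$ for $i,j$ in different communities;
3. each row has at most $s$ nonzero entries, and each community contains at most $s$ influencers.

The cluster separation condition of the original paper implies condition 2. We need no irrepresentable condition and no lower bound on individual coefficients. All constants below depend only on $\gamma,\alpha,a_0,s$, which are fixed.

**Assumption 3.** For a sufficiently large constant $C_0$,
$$T\ge C_0\,nL,\qquad C_0\,\varepsilon\le\lambda\le1/C_0.$$

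The first theorem concerns the global minimizer.

**Theorem 2.1.** *Under Assumptions 1–3 there are constants $c_1,C_1>0$ such that the following hold with high probability.*

*(i) If $\lambda\ge C_1\rho$, then $\mathcal C^*$ is the unique minimizer of $F_\lambda$ over all partitions. The fitted matrix satisfies $\|\hat\Theta-\Theta^*\|_{\rm F}\le C\lambda\sqrt{K^*}$.*

*(ii) If $\lambda\le c_1\rho$, then splitting some community of $\mathcal C^*$ in two lowers $F_\lambda$.*

Our main theorem excludes all other local optima.

**Theorem 2.2.** *Under Assumptions 1–3 there are constants $c_2,C_2>0$ such that the following holds. Suppose that $T\ge C_2nL^2$ and*
$$C_2(\rho^2L)^{1/3}\le\lambda\le c_2\,n^{-1/2}.\tag{2.1}$$
*Then, with high probability, every partition other than $\mathcal C^*$ admits a move that lowers $F_\lambda$ by at least $c\lambda/n^2$. The greedy procedure stops at $\mathcal C^*$ from every initial partition, after at most $CNn/\lambda$ moves.*

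To show that (2.1) is sharp, we use a version of the simulation design of Chen, Härdle and Klochkov.

**Example.** Let $n$ be even and take $n^6$ communities of size $n$. Community $k$ follows a single node $j_k$, with coefficient $1/(2\sqrt n)$. Let $j_k\in Q_k^*$ for $k\ge2$, and $j_1\in Q_2^*\setminus\{j_2\}$. Assumptions 1 and 2 hold with $\gamma=1/2$, $\alpha=1$, $a_0=1/4$, $s=2$.

**Theorem 2.3.** *In the Example, let Assumption 3 hold and $n^{1.1}\le T\le n^{1.9}$. There are constants $c_3,C_3>0$ such that, if*
$$\lambda\le c_3(\rho^2L)^{1/3}\qquad\text{or}\qquad\lambda\ge C_3\,n^{-1/2},$$
*then with high probability some partition other than $\mathcal C^*$ is locally optimal.*

Comparing the two ends of the window gives the sample size.

**Corollary 2.4.** *Under Assumptions 1 and 2, suppose that $n\ge L^2$ and $T\ge Cn^{7/4}\sqrt L$. Then for $\lambda=c_2n^{-1/2}$, with high probability, $\mathcal C^*$ is the only local optimum. In the Example with $n^{1.1}\le T\le cn^{7/4}\sqrt L$, each $\lambda$ allowed by Assumption 3 leaves a spurious local optimum with high probability.*

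Three sample sizes thus appear.

| Goal | Order of $T$ |
|---|---|
| The global minimizer is $\mathcal C^*$ for a suitable $\lambda$ | $nL$ suffices |
| The only local optimum is $\mathcal C^*$ for a suitable $\lambda$ | $n^{7/4}\sqrt L$ |
| The global minimizer is $\mathcal C^*$ for the customary $\lambda\asymp\varepsilon$ | $n^2/L$, when $n\gg L^2$ |

The conditions of the original local result force $T\gtrsim N^{4/5}\log N$. In the Example, Corollary 2.4 gives convergence from every start, without knowledge of $K^*$, at $T\asymp N^{1/4}\sqrt{\log N}$.

The exponents have a simple informal explanation. Splitting a community along its noise improves the fit by about $\rho$ and costs about $\lambda$. An even split can nevertheless survive all single moves, provided that an empty strip separates the two halves. For a fixed direction, such a strip has probability about $e^{-c\lambda/\rho}$. But the halves can adopt about $\rho/\lambda^2$ false influencers, which offers about $e^{c\rho L/\lambda^2}$ directions. The two effects balance at $\lambda^3\asymp\rho^2L$.

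## 3 Conclusion

With a suitable penalty, the SONIC criterion needs neither the number of communities nor a good initial partition. The penalty that achieves this can be much larger than the customary LASSO level. The exponent $7/4$ belongs to the criterion and its single-node moves, since the global minimizer is already correct with far fewer observations.

Our results assume complete observations and Gaussian innovations. The lower bound uses many communities, and we do not know whether $7/4$ remains sharp when their number is bounded.

## 4 Proof of the main results

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $C_0,C_1,C_2$ or $c_2$. The bound on $\|\Theta^*\|_{\rm op}$ gives $\|\theta_i^*\|_1\le C/\sqrt n$.

Let $\mathsf G$ be the standard Gaussian measure and $\Phi$ the normal distribution function. We use four known inequalities.

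- **Isoperimetry** (Borell, 1975). If $D$ contains the open $r$-neighborhood of $A$, then $\Phi^{-1}(\mathsf G(D))\ge\Phi^{-1}(\mathsf G(A))+r$.
- **Hypercontractivity** (Nelson, 1973). If $h,h'$ are jointly Gaussian standard vectors with cross-covariance $\chi I$, then $\mathsf P(h\in A,\,h'\in A)\le\mathsf G(A)^{2/(1+|\chi|)}$.
- **Gaussian correlation** (Royen, 2014). Symmetric closed convex sets are nonnegatively correlated under any centered Gaussian measure.
- **Signed sums** (Beck, 1983). For $v_1,\dots,v_n$ in the unit ball of $\mathbb R^3$ and independent uniform signs $\sigma_i$, we have $\mathsf P(\|\sum_i\sigma_iv_i\|\le\sqrt3)\ge cn^{-3/2}$.

### 4.1 Preliminary lemmata

A nonempty set $H$ is *pure* if it lies in one community $Q_k^*$. We then write $\theta_H^*$ for its common row and put $\nu_H^2=T^{-1}\log\binom{|Q_k^*|}{|H|}$. For other sets put $\nu_H^2=|H|\varepsilon^2$. Thus $\nu_H^2\le|H|\varepsilon^2$ always, and $\nu_H=0$ for a whole community. A pure set with $xn$ nodes satisfies
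$$\nu_H^2\le\rho x\log(e/x)\le\min(\rho,\,2\rho\sqrt x).$$
Let $\xi_H=|H|^{-1/2}\sum_{i\in H}\xi_i$.

**Lemma 4.1.** *With high probability, for all $u\in\mathbb R^N$ and all nonempty $H$,*
$$\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le C\varepsilon,\qquad\max_i\|\xi_i\|_\infty\le C\varepsilon,\tag{4.1}$$
$$\|u\|\le C(|u|_T+\varepsilon\|u\|_1),\qquad|u|_T\le C(\|u\|+\varepsilon\|u\|_1),\tag{4.2}$$
$$|\xi_H^\top u|\le C(\nu_H|u|_T+\varepsilon\|u\|_1).\tag{4.3}$$

The proof is in the appendix. All deterministic arguments below take place on this event. By (4.2), the norms $|u|_T$ and $\|u\|$ are comparable for $2s$-sparse $u$.

The next two lemmata assume $\lambda\ge c_1\rho$. Here $c_1$ is the constant of Theorem 2.1(ii), whose proof uses Lemma 4.1 only. Define
$$\psi(x)=\min(x,\lambda\sqrt x),\qquad\omega(x)=\rho x\log(e/x)+\varepsilon\sqrt x .$$
For $1/n\le x\le1$,
$$\omega(x)/\psi(x)\le\rho\log(en)+\varepsilon\sqrt n+2\rho/\lambda+\varepsilon/\lambda\le C(C_0^{-1/2}+\rho/\lambda).\tag{4.4}$$

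**Lemma 4.2.** *Let $Q$ be pure with $m=xn$ nodes, let $\hat\theta$ minimize $G_Q$, and put $u=\hat\theta-\theta_Q^*$. Then:*

*(a) $\|u\|+|u|_T\le C(\nu_Q+\lambda)/\sqrt m$, $\ \|u\|_1\le C/\sqrt n$, and $\|u\|_0\le C(1+\rho/\lambda^2)$;*

*(b) $-C(\rho+\lambda^2)\le f(Q)-\lambda\sqrt m\,\|\theta_Q^*\|_1\le0$;*

*(c) $f(Q)\ge c\psi(x)-C\omega(x)$;*

*(d) if $m\ge\alpha n/4$ and $Q'\supset Q$ is pure with $yn>0$ further nodes, then $f(Q')-f(Q)\le C(\lambda y+\omega(y))$.*

*Proof.* Put $v=\sqrt m\,u$ and $b=\sqrt m\,\theta_Q^*$. Then $\|b\|_1\le C\sqrt x$ and
$$f(Q)=\tfrac12|v|_T^2-\xi_Q^\top v+\lambda\|b+v\|_1\le\lambda\|b\|_1 .$$
Since $b$ is $s$-sparse, $\|b+v\|_1-\|b\|_1\ge\|v\|_1-2\min(\|b\|_1,\sqrt s\|v\|)$. Using (4.2), (4.3) and $\lambda\ge C_0\varepsilon$, we obtain
$$0\ge f(Q)-\lambda\|b\|_1\ge\tfrac18|v|_T^2+\tfrac\lambda2\|v\|_1-C\nu_Q^2-C\min(\lambda\sqrt x,\lambda^2).$$
This gives (b). Together with (4.2) and $\nu_Q^2\le C\lambda\sqrt x$, it also gives the first two bounds in (a).

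Let $\sigma=\operatorname{sign}(\hat\theta)$ have $q$ nonzero entries. The optimality condition, (4.2) and (4.3) yield
$$\lambda q=\sigma^\top(\xi_Q-\hat\Sigma v)\le C(\nu_Q+\lambda)\sqrt q+C\varepsilon q .$$
Hence $q\le C(1+\rho/\lambda^2)$, which completes (a).

For (c), inequality (4.3) gives $f(Q)\ge\frac14|v|_T^2+\frac\lambda2\|b+v\|_1-C\omega(x)$. Moreover, $c\sqrt x\le|b|_T\le|v|_T+C\|b+v\|_1$. So one of the first two terms is at least $c\psi(x)$.

For (d), put $P=Q'\setminus Q$ and evaluate $G_{Q'}$ at $\hat\theta$. By (4.3),
$$f(Q')-f(Q)\le|P|\,|u|_T^2+C\nu_P^2+C\varepsilon\sqrt{|P|}\,\|u\|_1+\lambda|P|\,\|\hat\theta\|_1/\sqrt m .$$
Now apply (a) and $\rho+\lambda^2\le C\lambda$. ∎

**Lemma 4.3.** *Let $\hat\theta$ minimize $G_H$. There is a set $Q$, either empty or the intersection of $H$ with one community, such that $P=H\setminus Q$ satisfies*
$$\sum_{i\in P}\ell_i(\hat\theta)\ge c|P|/n .$$
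*In particular, $f(H)\ge f(Q)+c|P|/n$.*

We call $Q$ the *core* of $H$ and the nodes of $P$ its *strays*.

*Proof.* Distinct rows of $\Theta^*$ are at least $2\Delta$ apart in $|\cdot|_T$, where $\Delta=c/\sqrt n$. Put $t_i=|\hat\theta-\theta_i^*|_T$ and $Q=\{i\in H:t_i<\Delta\}$. We may assume $P\ne\emptyset$.

For $i\in P$ we have $|\hat\theta|_T\le Ct_i$ and $|\xi_i^\top\theta_i^*|\le C\varepsilon t_i$. Apply (4.3) to $\xi_P^\top\hat\theta$. Since $\varepsilon\le(C_0n)^{-1/2}$, we get
$$\sum_{i\in P}\ell_i(\hat\theta)\ge\sum_{i\in P}\big(\tfrac12t_i^2-C\varepsilon t_i\big)-C\varepsilon\sqrt{|P|}\,\|\hat\theta\|_1\ge\tfrac14\Delta^2|P|-C\varepsilon\sqrt{|P|}\,\|\hat\theta\|_1 .\tag{4.5}$$
If $Q\neq\emptyset$, then (4.3) also gives $\sum_{i\in Q}\ell_i(\hat\theta)\ge-C\nu_Q^2-C\varepsilon\sqrt{|Q|}\,(\|\hat\theta\|_1+n^{-1/2})$. In either case,
$$\tfrac\lambda2\sqrt{|H|}\,\|\hat\theta\|_1-C\lambda\sqrt{|H|/n}\le f(H)\le C|P|/n+C\lambda\sqrt{|H|/n}.$$
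The upper bound comes from evaluating $G_H$ at $\theta_Q^*$, or at $0$ if $Q$ is empty. Thus $\|\hat\theta\|_1\le C\sqrt{|P|}/(\lambda n)+C/\sqrt n$.

The last term of (4.5) is therefore at most $C(\varepsilon/\lambda+\varepsilon\sqrt n)|P|/n\le\Delta^2|P|/8$. The final claim follows from $f(H)\ge G_Q(\hat\theta)+\sum_{i\in P}\ell_i(\hat\theta)$. ∎

### 4.2 Proof of Theorem 2.1

*Part (ii).* Let $Q$ be a community of size $n$. Since $\nu_Q=0$, inequality (4.3) gives $f(Q)\ge-C\lambda$.

Fix an influencer $j$. The vector $x_j$ is a function of the innovations of the influencers. Given these, the entries $\xi_{ij}$ of the at least $n-s$ other members of $Q$ are independent $\mathcal N(0,\hat\Sigma_{jj}/T)$. The inequalities $\varepsilon\le\rho$ and $T\ge nL$ force $n\ge L^2\to\infty$. So, with high probability, both signs occur and $\sum_{i\in Q}|\xi_{ij}|\ge cn/\sqrt T$.

Split $Q$ into $Q_+$ and $Q_-$ by the sign of $\xi_{ij}$. For $Q_\pm$ use the row $\theta_Q^*$ with $\pm t$ added to its $j$-th entry. Taking $t$ to be a small multiple of $T^{-1/2}$ gives
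$$f(Q_+)+f(Q_-)\le Cnt^2-cnt/\sqrt T+C\lambda(1+t\sqrt n)\le-c\rho+C\lambda .$$
This is less than $f(Q)$ if $c_1$ is small.

*Part (i).* Apply Lemma 4.3 to every cluster of a partition $\mathcal C$. Each community $Q^*$ is divided into *pieces*, namely cores and single strays. Give a core $Q$ the cost $f(Q)$ and a stray the cost $c/n$. The total cost is at most $\sum_{H\in\mathcal C}f(H)$.

If every community is a core, then $\mathcal C=\mathcal C^*$. It therefore suffices to show that the pieces of $Q^*$ cost more than $f(Q^*)$ whenever $Q^*$ is not a core.

Choose a small constant $x_0\le\alpha/2$, and then take $C_0$ and $C_1$ large. By (4.4) and Lemma 4.2(c), a piece with $xn$ nodes costs at least $c\psi(x)$. Also
$$\psi(x)\ge\lambda x/\sqrt{x_0}\qquad\text{for }x\le x_0.\tag{4.6}$$

Suppose first that some core $Q\subset Q^*$ misses only $yn$ nodes, where $0<y\le x_0$. As $\psi$ is subadditive, the other pieces cost at least $c\psi(y)$. By (4.4), (4.6) and Lemma 4.2(d), this exceeds $f(Q^*)-f(Q)$.

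Otherwise put $\pi=\lambda\|\theta^*_{Q^*}\|_1/\sqrt{|Q^*|}$, which has order $\lambda/n$. We claim that each piece with $m$ nodes costs more than $\pi m$. For strays this holds because $\lambda\le1/C_0$. For cores with $m\le x_0n$ it follows from (4.6). Any other core has $x_0n<m\le(1-x_0)|Q^*|$, so Lemma 4.2(b) gives
$$f(Q)\ge\pi m(1-x_0)^{-1/2}-C(\rho+\lambda^2)>\pi m .$$
The total cost thus exceeds $\pi|Q^*|\ge f(Q^*)$.

The error bound follows by applying Lemma 4.2(a) to each community. ∎

### 4.3 Proof of Theorem 2.2

For large $C_2$, condition (2.1) implies $\lambda\ge C_1\rho$. Let $d=\lceil C(1+\rho/\lambda^2)\rceil$, with $C\ge s$, be the sparsity bound in Lemma 4.2(a).

**Step 1: clusters that are not pure.** Such a cluster $H$ has a stray $i$ with $\ell_i(\hat\theta)\ge c/n$. Hence $f(H\setminus\{i\})\le f(H)-c/n$, while $f(\{i\})\le\lambda\|\theta_i^*\|_1\le Cc_2/n$. For small $c_2$, isolating $i$ lowers $F_\lambda$ by at least $c/(2n)$.

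It remains to consider a community divided into pure clusters $Q_1,\dots,Q_k$, with $k\ge2$.

**Step 2: stability forces gaps.** Let $Q_a$ have size $m_a$ and minimizer $\hat\theta_a=\theta^*+u_a$, where $\theta^*$ is the row of the community. By Lemma 4.2(a), $u_a$ is $d$-sparse and
$$\|u_a\|+|u_a|_T\le\beta_a/2,\qquad\beta_a=C\lambda\sqrt{d/m_a}.$$
The same lemma gives $\|u_a\|\le C\lambda$, so $\|\hat\theta_a\|_1\ge c/\sqrt n$ for small $c_2$. We can therefore set $\mu_a=c\lambda n^{-1/2}m_a^{-3/2}$ in such a way that $\lambda\|\hat\theta_a\|_1\ge48\,m_a^{3/2}\mu_a$.

Define affine functions on $\mathbb R^T$ by
$$\phi_a(w)=w^\top Xu_a/T+t_a,\qquad t_a=-\tfrac12|u_a|_T^2-\lambda\|\hat\theta_a\|_1/(2\sqrt{m_a}).$$
For $m\ge1$,
$$\sqrt m-\sqrt{m-1}\ge\frac1{2\sqrt m}+\frac1{16m^{3/2}},\qquad\sqrt{m+1}-\sqrt m\le\frac1{2\sqrt m}-\frac1{16m^{3/2}} .$$
Move $i\in Q_a$ to $Q_b$ and keep both fitted rows. This shows that the move lowers $F_\lambda$ by at least $3(\mu_a+\mu_b)-\phi_a(w_i)+\phi_b(w_i)$.

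Every $\mu_a$ is at least $c\lambda/n^2$. So if no move gains this amount, then
$$\phi_a(w_i)-\phi_b(w_i)\ge2(\mu_a+\mu_b)\qquad\text{for all }a\ne b\text{ and }i\in Q_a.\tag{4.7}$$
We show that, with high probability, (4.7) holds for no such division. Note that
$$\frac{\mu_a\sqrt T}{2\beta_a}=\frac R{m_a},\qquad R=\frac c{\sqrt{\rho d}}\ge c\sqrt{C_2}\,dL,\tag{4.8}$$
because $\rho d^3L^2\le C(\rho L^2+\rho^4L^2/\lambda^6)\le C/C_2$.

**Step 3: no cluster is very small.** Let $Q_a$ be the smallest cluster and let $b\ne a$. Average (4.7) over $Q_a$, average the reversed inequality over $Q_b$, and add. With (4.3) this gives
$$4\mu_a\le\big(\xi_{Q_a}/\sqrt{m_a}-\xi_{Q_b}/\sqrt{m_b}\big)^\top(u_a-u_b)\le C\varepsilon\big(1+\sqrt{d/m_a}\big)\beta_a .$$
Thus $R\le C\sqrt L\,(m_a+\sqrt{dm_a})$. For large $C_2$, (4.8) now forces all sizes to be at least $8d$.

**Step 4: the gaps are improbable.** The entries of $u_a$ and the numbers $t_a$ are bounded. Round them towards zero to multiples of $(NT)^{-5}$. By (4.1), after rounding we still have $|u_a|_T\le\beta_a$, and for $i\in Q_a$,
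$$w_i\in A_a:=\{w:\phi_a(w)-\phi_b(w)\ge\mu_a+\mu_b\text{ for all }b\ne a\}.$$
For given $k$ there are at most $e^{CkdL}$ choices of the community and of the rounded triples $(m_a,u_a,t_a)_{a\le k}$. Fix one choice with all $m_a\ge8d$.

Condition on all innovations of the influencers and of the nodes in the supports of the $u_a$. This determines the vectors $Xu_a$ and the sets $A_a$. We may assume $|u_a|_T\le\beta_a$ for all $a$. The conditioning involves at most $kd+s$ members of the community. The other members, which we call free, have independent standard Gaussian vectors $w_i$.

The cells $D_a=\{w:\phi_a(w)>\phi_b(w)\text{ for all }b\ne a\}$ are disjoint. The function $\phi_a-\phi_b$ has Lipschitz constant at most $(\beta_a+\beta_b)/\sqrt T$. Applying (4.8) to the smaller of the two clusters gives
$$\frac R{m_a}\cdot\frac{\beta_a+\beta_b}{\sqrt T}\le\mu_a+\mu_b .$$
Hence $D_a$ contains the open $R/m_a$-neighborhood of $A_a$. All cells except at most one, say $D_{a'}$, have measure at most $1/2$. Since $\Phi'/\Phi\ge1/2$ on $(-\infty,0]$, isoperimetry gives
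$$\mathsf G(A_a)\le e^{-R/(2m_a)}\,\mathsf G(D_a),\qquad a\ne a'.$$

Consider an assignment $i\mapsto a(i)$ of the free nodes that is compatible with the sizes $m_a$, and let $m_a'$ be its counts. Then
$$\sum_{a\ne a'}\frac{m_a'}{m_a}\ge k-1-\frac{kd+s}{8d}\ge\frac k4 .$$
Summing over these assignments bounds the conditional probability of the fixed choice by
$$\sum_{a(\cdot)}\prod_{i}\mathsf G(A_{a(i)})\le e^{-kR/8}\prod_i\sum_a\mathsf G(D_a)\le e^{-kR/8}.$$
For large $C_2$, (4.8) gives $\sum_{k\ge2}e^{CkdL-kR/8}\to0$. This proves the first assertion.

Finally, $\sum_{H\in\mathcal C}f(H)\le\sum_i\ell_i(0)\le CN/n$ for every $\mathcal C$. By Theorem 2.1 the minimum of this sum is attained at $\mathcal C^*$. It is nonnegative by Lemma 4.2(c) and (4.4). Dividing by the gain per move bounds the number of moves. ∎

### 4.4 Proof of Theorem 2.3

If $\lambda\le c_1\rho$, Theorem 2.1(ii) shows that a global minimizer differs from $\mathcal C^*$.

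Next, $\|\nabla\ell_i(0)\|_\infty=\|\hat\Sigma\theta_i^*+\xi_i\|_\infty\le C/\sqrt n$. If $\lambda\ge C_3/\sqrt n$ with $C_3$ large, zero therefore minimizes $G_H$ whenever $|H|\le2$. No move then changes $F_\lambda$ at the partition into singletons.

We are left with
$$c_1\rho\le\lambda\le\min\{C_3n^{-1/2},\,c_3(\rho^2L)^{1/3}\}.$$
Here we construct a strict local optimum that cuts $Q_1^*$ in half. The cut follows the sum of $d$ false influencers, much like a mixture state of the Hopfield model (Amit, Gutfreund and Sompolinsky, 1985). Put
$$d=\Big\lceil\frac{B\lambda}{\rho L}+L\Big\rceil,\qquad\kappa=\frac{dL}{72n},\qquad m=\frac n2,\qquad\tau=\frac{T\lambda}{\sqrt m}.$$
The large constant $B$ is chosen in Step 3, and $c_3$ is then chosen with $Bc_3^3\le1/400$. For large $n$,
$$L\le d\le\rho^{-1/3}\le n^{0.3},\qquad d^2L\varepsilon\to0,\qquad d\lambda^2\le\rho/200,\qquad dL=o(T\lambda^2).\tag{4.9}$$
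The first and third relations follow from the upper bound on $\lambda$. The second follows from $(d^2L\varepsilon)^2\le dL^3/n$. The last holds because $n\lambda$ and $T\lambda^2$ are both at least $cn^{0.1}$.

**Step 1: the candidates.** In Steps 1–4 the index $i$ runs over $Q_1^*$, whose row is $\theta^*$. Write $x_0=x_{j_1}$, $g_0=x_0/\|x_0\|$ and $\zeta_i=w_i^\top g_0$.

Let $\mathcal J=\{j_k:k\ge3\}$. The vectors $x_j$, $j\in\mathcal J$, are independent AR(1) paths with a common covariance $\Omega$, and $\|\Omega-I\|_{\rm op}\to0$. These paths, $x_0$ and the $w_i$ are mutually independent.

For a set $S\subset\mathcal J$ of size $d$, let $\bar x$ be the average of its paths. Write
$$d\bar x=p\,x_0+q\,g,$$
where $q>0$ and $g$ is a unit vector orthogonal to $x_0$. Put $h_i=w_i^\top g$ and $\sigma_i=\operatorname{sign}(h_i)$. Let $A$ be the set of $h\in\mathbb R^n$ such that
$$\kappa\le|h_i|\le\sqrt L\ \text{ for all }i,\qquad \frac n2\le\sum_i|h_i|\le n,\qquad\sum_i\sigma_i=0,$$
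$$\Big|\sum_ih_i\Big|\le6\sqrt L,\qquad\Big|\sum_i\sigma_i\zeta_i\Big|\le6\sqrt L .$$

On the event $E_1=\{h\in A\}$, the sets $Q_\pm=\{i:\sigma_i=\pm1\}$ both have size $m$. Denote averages over them by $\bar h_\pm,\bar\zeta_\pm,\bar w_\pm$. Define
$$a_\pm=\bar\zeta_\pm-\frac\tau{\|x_0\|},\qquad b_\pm=\bar h_\pm-\frac{(\pm d-p)\tau}q,\qquad z_\pm=a_\pm g_0+b_\pm g,\qquad r_\pm=\bar w_\pm-z_\pm .$$
By construction,
$$x_0^\top r_\pm=\tau,\qquad\bar x^\top r_\pm=\pm\tau.\tag{4.10}$$

Choose a $2\times T$ matrix $\Pi$, as a function of $(x_0,(w_i),\bar x)$, whose row space contains $r_+$ and $r_-$ and which satisfies $\Pi\Omega\Pi^\top=I_2$. Define
$$E_2=\{\|\Pi(x_j-\bar x)\|\le1/n\text{ for all }j\in S\text{ except the largest}\},$$
$$E_3=\Big\{\sum_{j\in S}\big(w_i^\top(x_j-\bar x)\big)^2\le Cd\,\|w_i\|^2\text{ for all }i\Big\}.$$

**Step 2: some $S$ satisfies all three events.** With high probability $\max_i|\zeta_i|\le\sqrt L$. Condition on $x_0$ and on such a $\zeta$. Then $h$ is standard Gaussian.

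The two conditions on the moduli $|h_i|$ hold with probability at least $\frac12e^{-\kappa n}$. Given the moduli, apply Beck's inequality to the vectors $(0.9,\ 0.3|h_i|/\sqrt L,\ 0.3\zeta_i/\sqrt L)$. Since $\sum_i\sigma_i$ is even, the other three conditions hold with probability at least $cn^{-3/2}$. Hence
$$\mathsf G(A)\ge e^{-2\kappa n}.$$

The deviations $x_j-\bar x$ are independent of $(x_0,(w_i),\bar x)$. The $d-1$ planar vectors in $E_2$ have joint density $d(2\pi)^{-(d-1)}$ at zero. On $E_2$ this density changes by a factor $e^{O(d^2/n^2)}$. So $E_2$ has the constant conditional probability
$$\pi_d=(1+o(1))\,d\,(2n^2)^{-(d-1)}.$$

Let $Z$ count the sets $S$ satisfying $E_1\cap E_2$. To bound its second moment, take $S,S'$ with $|S\cap S'|=k$. Given all paths in $\mathcal J$, the vectors $h,h'$ have cross-covariance $\chi I$, where $\chi=g^\top g'$. The averages $\bar x,\bar x'$ have correlation $k/d$. Concentration of Gaussian quadratic forms therefore gives $|\chi|\le2k/d+2d\varepsilon$, except with probability $6e^{-cd^2L}=o(\mathsf G(A)^2)$. By hypercontractivity, (4.9) and $e^L\le n^9$,
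$$\mathsf P(E_1\cap E_1')\le\mathsf G(A)^2\big(e^{4\kappa n(2k/d+2d\varepsilon)}+o(1)\big)\le(1+o(1))\,\mathsf G(A)^2n^k .$$

Now condition also on the $w_i$, the two averages and the $k$ shared paths. The events $E_2$ and $E_2'$ become independent. If $k=0$, each has probability $\pi_d$. If $k\ge1$, the $d-k$ remaining paths of $S$ are Gaussian with a prescribed sum, and at least $d-k-1$ of them are constrained. The same density calculation bounds the probability of each event by
$$d\,(2n^2)^{-(d-k-1)}\le2\pi_d(2n^2)^k .$$
This bound is trivial when $k\ge d-1$.

For two independent uniform sets $S,S'$ we have $\mathsf E\binom kj\le\binom dj(d/|\mathcal J|)^j$. Consequently
$$\frac{\mathsf EZ^2}{(\mathsf EZ)^2}\le(1+o(1))\,\mathsf E(16n^5)^k\le(1+o(1))\exp\Big(\frac{16n^5d^2}{|\mathcal J|}\Big)\to1 .$$
Thus $Z/\mathsf EZ\to1$ in probability.

Given $(x_0,(w_i),\bar x)$, a chi-square bound shows that $E_3$ fails with probability at most $ne^{-d}=o(1)$. Both $E_2$ and $E_3$ are symmetric convex conditions on the deviations. By the Gaussian correlation inequality, the same bound holds conditionally on $E_2$. The expected number of sets counted by $Z$ that violate $E_3$ is therefore $o(\mathsf EZ)$. With high probability some $S$ satisfies all three events, and we fix such a set.

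**Step 3: moves between the halves, without refitting.** In the Example, the entries of $\Sigma-I$ are $O(1/n)$. So (4.1) shows that the entries of $\hat\Sigma-I$ are $O(\varepsilon)$. It follows that $\|x_0\|^2\sim T$, $q^2\sim dT$ and $|p|\le Cd\varepsilon$. With (4.9) and $\lambda\le C_3/\sqrt n$, we get
$$\tau/\|x_0\|\le1,\qquad d\tau/q\le1/8,\qquad|p|\tau/q\le C\sqrt{dL}/n .$$
The definition of $A$ now gives
$$\tfrac34\le b_+-b_-\le2,\qquad|b_++b_-|\le\frac{C\sqrt{dL}}n,\qquad|a_+-a_-|\le\frac{C\sqrt L}n,\qquad|a_\pm|\le C\sqrt L .$$

Let $\theta_\pm=\theta^*+u_\pm$. Here $u_\pm$ equals $b_\pm/q$ on $S$, equals $a_\pm/\|x_0\|-b_\pm p/q=O(\varepsilon)$ at $j_1$, and vanishes elsewhere. Then $Xu_\pm=z_\pm$. The support of $\theta_\pm$ is $S_0=S\cup\{j_1\}$, with sign $\pm$ on $S$ and a positive entry at $j_1$. Also $\|\theta_\pm\|_1\le C/\sqrt n$, and
$$\tau\big|\|\theta_+\|_1-\|\theta_-\|_1\big|=\tau\Big|\frac{a_+-a_-}{\|x_0\|}-\frac{(b_+-b_-)p}q+\frac{(b_++b_-)d}q\Big|\le\frac{C\sqrt{dL}}n=o(\kappa).$$

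Move $i\in Q_+$ to $Q_-$ and keep the rows $\theta_\pm$. The loss changes by
$$\frac1T\Big[(b_+-b_-)\Big(h_i-\frac{b_++b_-}2\Big)+(a_+-a_-)\Big(\zeta_i-\frac{a_++a_-}2\Big)\Big]\ge\Big(\frac34-o(1)\Big)\frac\kappa T .$$
The penalty decreases by at most
$$\frac\tau{2T}\big|\|\theta_+\|_1-\|\theta_-\|_1\big|+\frac{C\lambda}{n^2}\le\Big(o(1)+\frac CB\Big)\frac\kappa T,$$
where $C$ does not depend on $B$. For large $B$, the total increase is at least $\kappa/(2T)$. The case $i\in Q_-$ is symmetric.

**Step 4: refitting gains less.** Let $H$ be obtained from $Q_\pm$ by adding or removing one node $i$. We prove that
$$f(H)\ge G_H(\theta_\pm)-\frac{Cd}{nT}.\tag{4.11}$$
The gradient of $\sum_{l\in H}\ell_l$ at $\theta_\pm$ is
$$\Gamma=-\frac mTX^\top r_\pm+\frac{|H|-m}TX^\top(z_\pm-w_i).$$
The entries of the second term are $O(\varepsilon)$.

*Coordinates outside $S_0$.* Let $w_l^\perp$ be the component of $w_l$ orthogonal to $g_0$ and $g$. For a fixed pair $(S,j)$, condition on $h$, $\zeta$ and all innovations outside $Q_1^*\setminus\{j\}$. Then $\sum_{l\in Q_\pm\setminus\{j\}}x_j^\top w_l^\perp$ is centered Gaussian with variance at most $n\|x_j\|^2$. By a union bound, with high probability it is $O(\sqrt{ndLT})$ for all $S$ and $j$ simultaneously. When $j\in Q_\pm$, the omitted term is $x_j^\top w_j^\perp=O(\sqrt{LT})$, by (4.1) and $E_1$.

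We have
$$r_\pm=\bar w_\pm^\perp+\frac\tau{\|x_0\|}g_0+\frac{(\pm d-p)\tau}q\,g,$$
and $|x_j^\top g|\le CdT\varepsilon/q$ for $j\notin S_0$. For these $j$, (4.9) gives
$$|x_j^\top r_\pm|\le C\sqrt{dLT/n}+Cd\varepsilon\tau=o(\tau).$$
Since $m\tau/T=\lambda\sqrt m$, it follows that $|\Gamma_j|\le\frac12\lambda\sqrt{|H|}$.

*Coordinates in $S_0$.* With high probability, the matrix with rows $w_l^\top$, $l\in Q_1^*$, has norm at most $2\sqrt T$. Then $\|r_\pm\|\le C\sqrt{T/n}$. The deviations $x_j-\bar x$ sum to zero, so $E_2$ gives $\|\Pi(x_j-\bar x)\|\le d/n$ for every $j\in S$. By (4.10), for $j\in S_0$,
$$\frac mT\big|x_j^\top r_\pm-\tau\operatorname{sign}(\theta_{\pm,j})\big|\le\frac{Cd}{\sqrt{nT}}\le\frac C{\sqrt T}.$$
Also $\lambda|\sqrt{|H|}-\sqrt m|\le C/\sqrt T$.

Next, $\|\hat\Sigma_{S_0S_0}\|_{\rm op}\le2$ and $\|z_\pm\|^2\le CL$. Both $(x_0^\top w_i)^2$ and $d(\bar x^\top w_i)^2$ are at most $CTL$. Together with $E_3$, these bounds give $\sum_{j\in S_0}(x_j^\top(z_\pm-w_i))^2\le CdT$. Hence the vector
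$$\delta=\big(\Gamma+\lambda\sqrt{|H|}\operatorname{sign}\theta_\pm\big)_{S_0}$$
satisfies $\|\delta\|^2\le Cd/T$.

Combining the two groups of coordinates, for every $v$,
$$G_H(\theta_\pm+v)-G_H(\theta_\pm)\ge\tfrac12|H|\,|v|_T^2-\|\delta\|\,\|v\|+\tfrac12\lambda\sqrt{|H|}\,\|v_{S_0^c}\|_1 .$$
By (4.2) and $\varepsilon\sqrt d\to0$, we have $\|v\|\le C|v|_T+C\varepsilon\|v_{S_0^c}\|_1$. Since $\varepsilon\|\delta\|=o(\lambda\sqrt n)$, the right-hand side is at least $-C\|\delta\|^2/n$. This proves (4.11).

Now $d/(nT)=o(\kappa/T)$ and $f(Q_\pm)\le G_{Q_\pm}(\theta_\pm)$. By Step 3 and (4.11), every move between the halves strictly increases $F_\lambda$.

**Step 5: all other moves.** Consider the partition $\{Q_+,Q_-,Q_2^*,\dots,Q_{K^*}^*\}$. By Lemma 4.2(d), removing any node $i$ from its cluster saves at most
$$C\big(\lambda/n+\omega(1/n)\big)=o(\lambda/\sqrt n).$$
By Lemma 4.2(c), a new singleton costs at least $c\lambda/\sqrt n$.

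Suppose instead that $i$ joins a cluster $H$ of another community, and apply Lemma 4.3 to $H\cup\{i\}$. If its core is $H$, the cost rises by at least $c/n\ge c\lambda/(C_3\sqrt n)$. Otherwise all nodes of $H$ are strays, so $f(H\cup\{i\})\ge c/2$, whereas $f(H)\le C\lambda=o(1)$.

Every move therefore increases $F_\lambda$, and the partition is locally optimal. ∎

## A Proof of Lemma 4.1

The argument follows standard lines; see Loh and Wainwright (2012) and Basu and Michailidis (2015).

For a unit vector $u$, the Gaussian vector $Xu$ has covariance of norm at most $(1-\gamma)^{-2}$. Concentration of Gaussian quadratic forms gives
$$\mathsf P\big(|u^\top(\hat\Sigma-\Sigma)u|>x\big)\le2e^{-cTx^2},\qquad0<x\le1 .$$
Polarization and a union bound give the first part of (4.1). A net argument shows that, with high probability, all principal submatrices of $\hat\Sigma-\Sigma$ of order at most $2q_0$ have norm at most $1/4$, where $q_0=\lfloor cT/L\rfloor$.

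Sort the entries of any $u$ by magnitude and cut them into blocks of length $q$. This writes $u$ as a sum of $q$-sparse vectors $u^{(b)}$ with
$$\sum_b\|u^{(b)}\|\le\|u\|+\|u\|_1/\sqrt q .\tag{A.1}$$
Taking $q=q_0$ gives $|u^\top(\hat\Sigma-\Sigma)u|\le\frac14(\|u\|+C\varepsilon\|u\|_1)^2$. Since $I\preceq\Sigma\preceq(1-\gamma^2)^{-1}I$, this proves (4.2).

For a fixed set $H$, the variables $\eta_t=|H|^{-1/2}\sum_{i\in H}W_{it}$ are standard Gaussian and independent of the past. We have $T\xi_H^\top u=\sum_t(u^\top Y_{t-1})\eta_t$, so the exponential martingale bound gives
$$\mathsf P\big(|\xi_H^\top u|>x,\ |u|_T\le C\big)\le2e^{-cTx^2}.$$
Assign to $H$ the integer $q=\lfloor\nu_H^2/\varepsilon^2\rfloor+1$. At most $e^{3qL}$ sets receive a given value of $q$.

If $q\le q_0$, then $|u|_T\le C$ for $q$-sparse unit vectors. Take a union bound over these sets and over $1/2$-nets for all supports of size $q$. Except with probability $e^{-qL}$, this gives $|\xi_H^\top u|\le C\varepsilon\sqrt q\,\|u\|$ for all $q$-sparse $u$. Since $\varepsilon\sqrt q\le\nu_H+\varepsilon$ and $\nu_H\le C$, inequality (4.3) follows from (A.1) and (4.2).

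If $q>q_0$, a chi-square bound gives $\sum_t\eta_t^2\le C(T+qL)\le CT\nu_H^2$ for all these sets, except with probability $e^{-qL}$. Inequality (4.3) then follows from the Cauchy–Schwarz inequality.

The exceptional probabilities sum to $o(1)$. Finally, taking $H$ to be a singleton and $u$ a coordinate vector in (4.3) gives the second part of (4.1). ∎
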